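\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{definition}[lemma]{Definition}
\newtheorem*{result}{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calE}{\mathcal{E}}

\title{One Proposal Can Decide the Size of a Parallel Greedy Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the synchronous greedy matching process, each unmatched vertex repeatedly picks a random unmatched
neighbour, and two vertices that pick each other are matched. We ask whether the size of the final
matching $M$ is concentrated on every graph of small maximum degree, and we locate the degree at which
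this fails up to a factor $(\log\log n)^{O(1)}$. On $n$-vertex graphs with no isolated vertices and
maximum degree $o(\log n/\log\log n)$, we have $|M|=(1+o(1))\E|M|$ with high probability. On the other
hand, for infinitely many $n$ we construct a bipartite graph of maximum degree
$\log n\,(\log\log n)^{O(1)}$ on which one first-round proposal decides, with high probability, whether
$M$ is asymptotically maximum or asymptotically half of maximum. When degrees are unrestricted, it is
$\mathsf P$-hard to tell which of these two outcomes is typical for a given graph.

\medskip
Both negative results come from a simulation of Boolean circuits by the process, running on its own
random choices. Fan-out is possible because an unmatched vertex slows down all its neighbours at once.
The gates are synchronized by subgraphs that act as timers, and a recursive averaging construction
measures up to $T$ rounds with an error polylogarithmic in $T$.
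\end{abstract}

\tableofcontents

\section{Introduction}

Randomized greedy algorithms are among the simplest ways to find a large matching. They return a
maximal matching, whose size lies between $\nu/2$ and $\nu$, where $\nu$ is the size of a maximum
matching. Their performance is usually summarized by the expected size. For the sequential algorithm
that repeatedly takes a uniformly random edge, this summary loses little: Dyer and Frieze~\cite{DF}
showed that on every graph the fluctuations have order at most $\sqrt\nu$.

We consider the parallel process in which all unmatched vertices propose at the same time, each to a
uniformly random unmatched neighbour, and mutual proposals become matching edges. N and Teganahally
Sridhara~\cite{NS} recently analyzed it on random graphs with degrees of order $\log^{1+\epsilon}n$.
They prove that the number of edges added in one round is concentrated. They also remark that a
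bounded-differences argument does not extend to several rounds, because after two rounds a single
proposal at a vertex $v$ can change the size of the matching by $\deg(v)-2$.

A change of that order is negligible when degrees are polylogarithmic. So the remark leaves two
possibilities. The size could still be concentrated on every graph with such degrees, or the effect of
a proposal could keep multiplying from round to round. We ask:

\begin{center}
\emph{How large must the degrees be before one proposal can change\\
the size of the final matching by a constant factor?}
\end{center}

\begin{result}[Informal]
The answer is $\log^{1+o(1)}n$. If the maximum degree is $o(\log n/\log\log n)$ and no vertex is
isolated, the size of the output is concentrated. There is an infinite family of bipartite graphs of
maximum degree $\log n\,(\log\log n)^{O(1)}$ on which, with high probability, the output has size
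$(1-o(1))\nu$ or $(1/2+o(1))\nu$ according to the outcome of one fair coin in the first round.
\end{result}

The formal statements are Theorems~\ref{thm:small} and~\ref{thm:main}. On the graphs of
Theorem~\ref{thm:main} the variance is $(1/16+o(1))\nu^2$, asymptotically the largest possible for a
random variable with values in $[\nu/2,\nu]$. These graphs are specially constructed and far from
regular, although their degrees are smaller than the typical degrees in~\cite{NS}.

The same construction evaluates Boolean circuits. Theorem~\ref{thm:hard} shows that predicting the
approximate size of the output is $\mathsf P$-hard on bipartite graphs of unrestricted degree. Thus,
although each round is fully parallel, the output cannot be sampled in polylogarithmic parallel time
unless every problem in $\mathsf P$ has a fast randomized parallel algorithm.

\subsection{Proof Overview}

\paragraph{Why small degrees are harmless.}
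On a graph of maximum degree $\Delta$, most of the matching is formed within $O(\Delta)$ rounds. In
that time a proposal can affect only $\Delta^{O(\Delta)}$ vertices. To show that this simple bound is
nearly tight, we must make the effect of a proposal multiply $\Delta^{1-o(1)}$ times in succession.

\paragraph{How could one proposal spread?}
An unmatched vertex absorbs proposals from all its neighbours, even though it can accept only one.
Take many paths $a\,b\,c\,d$ and join every vertex $a$ to the same large set $X$. If $X$ has already
been matched, then $a$ quickly pairs with $b$, and $c$ is left for $d$. If much of $X$ is still
present, then $a$ rarely proposes to $b$, so $b$ pairs with $c$, and $d$ remains free. Every path
therefore reads the same bit. The free vertices $d$ can now be used to remove further sets like $X$.
This gives a NOR gate with large fan-out. It also corrects errors, because the next set is removed
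completely once enough vertices $d$ are free.

\paragraph{Keeping gates asleep.}
Each part of a gate has to wait for its turn. We make a vertex wait by giving it many temporary
neighbours of high degree, all of which disappear by a prescribed time. A very unbalanced complete
bipartite graph supplies such neighbours, since its small side loses about one vertex per round. We
call it a timer.

\paragraph{Accurate timers by averaging.}
A complete bipartite timer set to $t$ rounds has an error of order $\sqrt t$. This would leave room
for only about $\sqrt\Delta$ levels of gates. We therefore use many independent long timers to start
one short timer. Their errors average out, and the short timer adds little error of its own. Repeating
this step brings the error down to a polylogarithm.

\paragraph{Making the effect visible.}
Accurate timers are large, and the matching inside them could hide the output of the circuit. In the
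last levels we switch to slow gates that share inexpensive timers. The paths on the final level then
account for almost the whole matching. Almost all of them contribute two edges, or almost all
contribute one.

\medskip
Our bounds leave a gap of $(\log\log n)^{O(1)}$, and we have not optimized its exponent. In our graphs,
most vertices belong to timers and stay unmatched. We do not know the answer to the following question.

\begin{center}
\emph{Can concentration fail on graphs of polylogarithmic degree with a perfect matching?}
\end{center}

\subsection{Related Work}

M\'etivier, Saheb and Zemmari~\cite{MSZ} introduced a single round of the process as a randomized
rendezvous procedure. The probability that a round produces a match, and the number of matches, were
studied further by Dietzfelbinger and Tamaki~\cite{DT} and Zemmari~\cite{Z}. The closest work to ours
is~\cite{NS}, which follows the residual degrees of a random graph through $\Theta(\log^{1+\epsilon}n)$
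rounds. The two-round observation quoted above is in Appendix~C of that paper. We are not aware of a
stronger earlier lower bound on the influence of a proposal, or of a hardness result for this process.

The sequential greedy algorithm behaves differently in both respects. Its size is
concentrated~\cite{DF}, and Blelloch, Fineman and Shun~\cite{BFS} showed that its output for a random
edge order can be computed in polylogarithmic parallel time. For a prescribed order, the
lexicographically first maximal matching problem is complete for the class $\mathsf{CC}$~\cite{MS,CFL}.
This class is defined by comparator circuits, which have no fan-out, and it is not known to equal
$\mathsf P$. The parallel process obtains fan-out from the dependence of its matching probabilities on
the current degrees.

Two ideas in our proof have well-known precedents. Representing a bit by a bundle, and restoring it by
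a threshold, goes back to von Neumann~\cite{vN}. Embedding circuits in a stochastic process is familiar
from the work of Machta and Greenlaw~\cite{MG} on growth models. In those reductions the random choices
of the process are part of the input. Our reduction specifies only the graph.

\subsection{Organization}

Section~\ref{sec:process} defines the process, and Section~\ref{sec:prelim} fixes notation and states
two probabilistic tools. Section~\ref{sec:warmup} proves concentration for small degrees.
Section~\ref{sec:timers} constructs the timers. Section~\ref{sec:circuits} constructs the gates and
proves the main theorem, and Section~\ref{sec:hard} deduces hardness. The two tools are proved in the
Appendix.

\section{The Synchronous Greedy Process}\label{sec:process}

Let $G$ be a finite simple graph. For every vertex $v$ and integer $s\ge1$, let $\omega_s(v)$ be a
uniformly random ordering of the neighbours of $v$ in $G$. All these orderings are independent. A
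vertex is \emph{live} until it is matched. Round $s$ has two steps.
\begin{enumerate}
\item Each live vertex $v$ with a live neighbour proposes to the first live vertex in $\omega_s(v)$.
\item Each edge whose endpoints propose to each other is added to the matching.
\end{enumerate}
Given the past, the proposals are independent and uniform, so this is the process of~\cite{NS}. The
orderings let us compare different executions on one probability space. As long as an edge has two live
endpoints, it is matched with probability at least $|V(G)|^{-2}$ in each round. The process therefore
almost surely ends in a maximal matching $M$.

\section{Notation and Preliminaries}\label{sec:prelim}

\paragraph{Process notation.}
\emph{Time $s$} means the end of round $s$. At that time, $M_s$ is the matching, $G_s$ is the graph
induced by the live vertices, and $\deg_s$ is the degree in $G_s$. The history $\calH_s$ is generated by
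the orderings of rounds $1,\dots,s$. We write $\nu=\nu(G)$ for the matching number and $|H|$ for the
number of vertices of a graph $H$. Logarithms have base two. \emph{With high probability} means with
probability $1-o(1)$.

\paragraph{Matching probabilities.}
Given $\calH_{s-1}$, an edge $uv$ of $G_{s-1}$ is matched in round $s$ with probability
\[
p_s(uv)=\frac1{\deg_{s-1}(u)\deg_{s-1}(v)} .
\]
These events are independent for pairwise disjoint edges, and mutually exclusive for edges that share
a vertex. A live vertex $v$ is matched with probability $h_s(v)=\sum_u p_s(uv)$. We often use the
following consequence. Suppose every edge in a set $E'$ of edges of $G_{s-1}$ can be written as $uv$
with $u\in A$ and $\deg_{s-1}(v)\ge\delta$. Then
\begin{equation}\label{eq:load}
\sum_{e\in E'}p_s(e)\le |A|/\delta .
\end{equation}

\paragraph{Parameters.}
Sections~\ref{sec:timers}--\ref{sec:hard} use two powers of two, a time horizon $T$ and a number $q$,
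with
\begin{equation}\label{eq:param}
\log^2T\le q\le T^{1/30}.
\end{equation}
In those sections $T$ is sufficiently large, asymptotic notation refers to $T\to\infty$, and all
implied constants are absolute. We put
\[
Q=q^3,\qquad D=Q^4T,\qquad B=Q^8T,\qquad N=Q^{12}T .
\]

\paragraph{Martingale tools.}
The next two lemmas are standard exponential supermartingale bounds.

\begin{lemma}[Counting matched edges]\label{lem:count}
For each $s$, let $E_s$ be a set of edges of $G_{s-1}$ determined by $\calH_{s-1}$. Let $Y_s$ be the
number of its edges matched in round $s$, and let $\mu_s=\sum_{e\in E_s}p_s(e)$. Write
$Y(t)=\sum_{s\le t}Y_s$ and $\mu(t)=\sum_{s\le t}\mu_s$, and fix $0<\theta\le1$.
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-Q}$, we have $Y(t)\le(1+\theta)\mu(t)+Q/\theta$ for all $t$.
\item[(b)] If $\mu_s\le1$ always, then with probability at least $1-e^{-Q}$, we have
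$Y(t)\ge(1-\theta)\mu(t)-Q/\theta$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Bounded exposure]\label{lem:exposure}
Fix a vertex $v$. With probability at least $1-e^{-q}$, its \emph{exposure} $\sum_{s\le t}h_s(v)$ is
less than $q$ at every time $t$ at which $v$ is live.
\end{lemma}

\section{Warmup: Concentration Holds for Small Degrees}\label{sec:warmup}

\begin{theorem}[Concentration for small degrees]\label{thm:small}
Let $G$ have $n$ vertices, none isolated, and maximum degree $o(\log n/\log\log n)$. Then
$|M|/\E|M|\to1$ in probability as $n\to\infty$.
\end{theorem}

\begin{proof}
Let $\Delta$ be the larger of $2$ and the maximum degree, and let
$r=\lfloor\log n/(8\log\Delta)\rfloor$. Then $r/\Delta\to\infty$. The set $C$ of endpoints of a maximum
matching meets every edge. As no vertex is isolated, $n\le\Delta|C|=2\Delta\nu$.

A live vertex with a live neighbour is matched with probability at least $1/\Delta$ in each round.
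Every edge of $M\setminus M_r$ contains a vertex of $C$ that is live and has a live neighbour at time
$r$. Hence
\[
\E\bigl[|M|-|M_r|\bigr]\le2\nu e^{-r/\Delta}=o(\nu).
\]

By induction on $r$, whether $v$ is live at time $r$ is determined by the orderings at distance at most
$2r-1$ from $v$. These events are therefore independent for two vertices at distance more than $4r-2$.
It follows that $\Var(2|M_r|)\le n\Delta^{4r}\le n^{3/2}=o(\nu^2)$. The inequalities of Markov and
Chebyshev now show that $(|M|-\E|M|)/\nu\to0$ in probability. Finally, $\E|M|\ge\nu/2$.
\end{proof}

\section{Accurate Timers via Averaging}\label{sec:timers}

A \emph{device} is a bipartite graph $H$ with a set of distinguished vertices, its \emph{ports}, all on
one side. An induced copy of $H$ in a larger graph is \emph{attached} to a set of outside vertices, its
\emph{clients}, if every client is adjacent to every port and no other edge leaves the copy. The copy
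is \emph{private} if it has one client.

The \emph{free run} of $H$ is the process on $H$ together with one extra vertex, the \emph{phantom},
which is adjacent to all ports and never proposes. The phantom counts towards the degrees of the ports,
but its edges are never matched. Inequality~\eqref{eq:load} and Lemma~\ref{lem:count} apply to the
other edges of a free run without change.

\begin{lemma}[Private devices run freely]\label{lem:free}
Let a copy of $H$ be attached privately to $v$, either in a graph or inside the free run of a larger
device. Drive the free run of $H$ by the orderings at the vertices of this copy, with the phantom in
place of $v$. At every time at which $v$ is live, the same vertices of $H$ are live in both runs, with
the same degrees. Disjoint copies have independent free runs.
\end{lemma}

\begin{proof}
If the runs agree at time $s$ and $v$ is live, the vertices of $H$ make the same proposals in both runs
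in round $s+1$. The outcomes in $H$ can differ only if $v$ is matched to a port. Disjoint copies use
disjoint sets of orderings.
\end{proof}

A pair of integers $(t,w)$ is \emph{admissible} if $t\ge0$, $w\ge Q^6$ and $t+3w\le T$.

\begin{definition}[Timer]
Let $(t,w)$ be admissible. A device \emph{keeps time} for $(t,w)$ in a run if
\begin{enumerate}
\item[(T1)] at least $w$ ports are live at time $t$;
\item[(T2)] no port is live at time $t+3w$;
\item[(T3)] at all times up to $T$, every live port has degree at least $D$.
\end{enumerate}
A \emph{$(t,w)$-timer} is a device $H$ with at most $3Q^3w$ ports and maximum degree at most $N+1$ that
keeps time in its free run with probability at least $1-|H|e^{-Q}$.
\end{definition}

\subsection{Complete Bipartite Graphs Keep Coarse Time}

\begin{lemma}[Basic timers]\label{lem:basic}
Let $(t,w)$ be admissible with $t\le2Q^3w$. Let $H=K_{x,N}$, where $x=t+2w$ and the ports form the side
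of size $x$. In its free run, and also in any graph in which it is attached to at most $B$ clients, $H$
keeps time with probability at least $1-2e^{-Q}$. In particular, $H$ is a $(t,w)$-timer.
\end{lemma}

\begin{proof}
Call the $N$ other vertices \emph{fuel}. They can be matched only to ports, so at least
$N-x\ge N/2\ge D$ of them are always live. This gives (T3).

Let $E_s$ consist of the edges at live ports, omitting those at the phantom. Let $x_s=x-Y(s)$ be the
number of live ports at time $s$, and suppose $x_s>0$. Every live fuel vertex has degree exactly $x_s$,
and every live client has degree at least $x_s$. At most a fraction $2B/N$ of the live neighbours of a
port are not fuel. Hence
\[
1-2Q^{-4}\le\mu_{s+1}\le1 .
\]
Apply both parts of Lemma~\ref{lem:count} with $\theta=Q^{-4}$, and note that $Q^5\le w/Q$. With
probability at least $1-2e^{-Q}$,
\begin{equation}\label{eq:track}
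|Y(s)-\mu(s)|\le Q^{-4}\mu(s)+w/Q\qquad\text{for all }s .
\end{equation}
Since $t+3w\le3Q^3w$, this gives $Y(t)\le t+4w/Q\le x-w$, which is (T1). If a port were live at time
$t+3w$, we would have $Y(t+3w)\ge t+3w-10w/Q>x$. This is impossible, so (T2) holds.
\end{proof}

\subsection{Averaging Improves the Accuracy}

\begin{proposition}[Timers of every accuracy]\label{prop:timer}
For every admissible $(t,w)$ there is a $(t,w)$-timer with $T^{O(\log T)}$ vertices.
\end{proposition}

\begin{proof}
We use downward induction on $w$. Lemma~\ref{lem:basic} covers $t\le2Q^3w$, so assume $t>2Q^3w$. Put
\[
W=Qw,\qquad K=Q^3w,\qquad s_1=t-K,\qquad s_0=s_1-3W .
\]
The pair $(s_0,W)$ is admissible, so by induction there is an $(s_0,W)$-timer $H$.

\paragraph{Construction.}
Let $\beta(s)$ be the total number of live ports at time $s$ in $\lceil D/W\rceil$ independent free
runs of $H$. Define the deterministic numbers
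\[
\rho(s)=\E\,\frac{K}{K+\beta(s)},\qquad R=\sum_{s=s_0}^{s_1-1}\rho(s),\qquad x=K+\lceil R\rceil+2w .
\]
Then $0\le R\le3W$, so $K\le x\le K+4W\le2K\le T$.

The new device $H'$ has a set $P$ of $x$ ports, completely joined to a set $F$ of $N$ fuel vertices. To
each $f\in F$ we attach $\lceil D/W\rceil$ private copies of $H$. The graph $H'$ is bipartite. A vertex
of $F$ has degree at most $T+6Q^3D\le N$. In this construction, as in Lemma~\ref{lem:basic}, a port has
exactly $N$ neighbours in its own device. So $H'$ has maximum degree at most $N+1$.

\paragraph{Good events.}
Consider the free run of $H'$. Let $x_s$ be the number of live vertices of $P$ at time $s$, and let
$F_s$ be the set of live vertices of $F$. Let $\beta_f(s)$ be the number of live ports in the free runs
of the copies attached to $f$. By Lemma~\ref{lem:free}, the processes $\beta_f$ are independent copies
of $\beta$, and $\deg_s(f)=x_s+\beta_f(s)$ for $f\in F_s$.

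Take $E_s$ to be the edges of the residual graph between $P$ and $F$. Then $x_s=x-Y(s)$, and when
$x_s>0$,
\begin{equation}\label{eq:rate}
\mu_{s+1}=\frac1{|F_s|+1}\sum_{f\in F_s}\frac{x_s}{x_s+\beta_f(s)}\le1 .
\end{equation}
Consider the following events.
\begin{enumerate}
\item[(i)] Every attached copy of $H$ keeps time for $(s_0,W)$ in its free run.
\item[(ii)] For all $s_0\le s<s_1$, the average of $K/(K+\beta_f(s))$ over $f\in F$ is within $Q^{-2}$
of $\rho(s)$.
\item[(iii)] In the first $T$ rounds, at most $2N/Q^4+Q$ vertices of $F$ are matched to a neighbour
whose current degree is at least $D$.
\item[(iv)] Inequality~\eqref{eq:track} holds.
\end{enumerate}
By Hoeffding's inequality, (ii) fails with probability at most $2Te^{-2N/Q^4}\le e^{-Q}$.
By~\eqref{eq:load} and Lemma~\ref{lem:count}(a) with $\theta=1$, (iii) fails with probability at most
$e^{-Q}$. Event (iv) fails with probability at most $2e^{-Q}$. Each copy in (i) fails with probability
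at most $|H|e^{-Q}$. So all four events hold with probability at least $1-|H'|e^{-Q}$, and we assume
from now on that they do.

A vertex of $F$ can be matched only to $P$ or to a port of one of its copies of $H$. By (i) and
Lemma~\ref{lem:free}, such a port has degree at least $D$. Thus (iii) gives
\begin{equation}\label{eq:fuel}
|F_s|\ge N-x-2N/Q^4-Q\ge(1-4Q^{-4})N\qquad\text{for }s\le T .
\end{equation}
This proves (T3) for $H'$. We now follow $\mu$ through three periods.

\paragraph{Before time $s_0$.}
For $s\le s_0$, event (i) gives $\beta_f(s)\ge D$ for all $f$. Hence $\mu(s_0)\le Tx/D\le2w/Q$.

\paragraph{Between times $s_0$ and $s_1$.}
We have $\mu(s_1)\le2w/Q+3W$, so $Y(s_1)\le4W$ by (iv). Thus $|x_s-K|\le4W$ for $s\le s_1$. In
particular $x_s>0$, and for every $\beta\ge0$,
\[
\left|\frac{x_s}{x_s+\beta}-\frac K{K+\beta}\right|
=\frac{\beta\,|x_s-K|}{(x_s+\beta)(K+\beta)}\le\frac{4W}K=\frac4{Q^2}.
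\]
Together with~\eqref{eq:rate}, \eqref{eq:fuel} and (ii), this gives $\mu_{s+1}=\rho(s)+O(Q^{-2})$ for
$s_0\le s<s_1$. There are $3Qw$ such rounds, so
\[
\mu(s_1)=R+O(w/Q).
\]

\paragraph{After time $s_1$.}
Now $\beta_f(s)=0$ for all $f$. So $1-2/N\le\mu_{s+1}\le1$ whenever $s_1\le s<T$ and $x_s>0$. Also
$\mu(t+3w)\le2K$, so the error in~\eqref{eq:track} is $O(w/Q)$ up to time $t+3w$. As $t=s_1+K$, we get
\[
Y(t)\le R+K+O(w/Q)\le x-w,
\]
which is (T1). If $x_{t+3w}>0$, then $Y(t+3w)\ge R+K+3w-O(w/Q)>x$, a contradiction. This proves (T2).

\paragraph{Size.}
We have $|H'|\le N^2|H|$ and $N\le T^3$. Each step of the recursion multiplies $w$ by $Q$, so there are
at most $\log T$ steps. The size bound follows.
\end{proof}

\subsection{Timers Hold a Vertex Until a Prescribed Round}

To \emph{schedule} a vertex $v$ for an admissible pair $(t,w)$, we make it a client of
$\lceil D/w\rceil$ disjoint $(t,w)$-timers. These are either private timers from
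Proposition~\ref{prop:timer}, or \emph{shared} timers, meaning basic timers with at most $B$ clients.
Scheduling adds at most $6Q^3D$ to the degree of $v$. We call $t$ the \emph{release time} of $v$, and
say that $v$ is \emph{held} in rounds $1,\dots,t$.

A scheduled vertex $v$ is \emph{punctual} if the following statements hold at every time $s\le T$ at
which it is live.
\begin{itemize}
\item If $s\le t$, then $v$ is adjacent to at least $D$ live ports.
\item If $s\ge t+3w$, then $v$ is adjacent to no live port.
\item Every live port adjacent to $v$ has degree at least $D$.
\end{itemize}

\begin{lemma}[Punctuality]\label{lem:punctual}
Whatever the rest of the graph is, a scheduled vertex is punctual with probability at least
$1-e^{-Q/2}$.
\end{lemma}

\begin{proof}
For shared timers, use Lemma~\ref{lem:basic}. For private timers, use Lemma~\ref{lem:free} and
Proposition~\ref{prop:timer}. A union bound gives failure probability at most
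$D\,T^{O(\log T)}e^{-Q}$, and $Q\ge\log^6T$.
\end{proof}

\section{Amplifying One Proposal via Circuits}\label{sec:circuits}

\subsection{The Graph of a Circuit}

Our circuits have levels $1,\dots,L$, with $L\ge2$. A gate on level $j$ has at most two inputs, all on
level $j-1$, and is an input of at most $q$ gates. Its \emph{value} is $0$ if some input has value $1$,
and is $1$ otherwise. One gate on level $1$ may be declared the \emph{seed}. Its value is instead a
random bit $\xi$, defined below.

Choose powers of two $k_1,\dots,k_L$ such that
\begin{equation}\label{eq:sizes}
k_1\ge q^{20},\qquad k_{j+1}\in\{k_j,2k_j\},\qquad 3q^3\sum_{j=1}^Lk_j\le T .
\end{equation}
Put $w_j=k_j/q^2$ and $\ell_j=q^3k_j$. Define $t_1=0$ and $t_{j+1}=t_j+8w_j+2\ell_j$. Then $w_j\ge Q^6$
and $t_{L+1}\le T$.

\paragraph{The core.}
For a gate $g$ on level $j$, we create the following vertices and edges.
\begin{itemize}
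\item There are $48k_j$ disjoint paths $a\,b\,c\,d$, the \emph{units} of $g$. We call the vertices $a$
its \emph{sensors}.
\item If $j<L$, there is a \emph{bundle} $X_g$ of $21k_j$ vertices. Each is adjacent to the vertex $d$
of every unit of $g$.
\item For each input $g'$ of $g$, every sensor of $g$ is adjacent to all of $X_{g'}$.
\end{itemize}
If there is a seed, we add one vertex $\sigma$ adjacent to all its sensors. We let $\xi=1$ if $\sigma$
is matched in round $1$, and $\xi=0$ otherwise. The vertices created so far form the \emph{core}.

\paragraph{The schedule.}
On level $j$ we schedule four classes of vertices, all with $w=w_j$.
\[
\begin{array}{c|cccc}
\text{class}& a& c& d&\text{bundle}\\\hline
\text{release time}& t_j& t_j+4w_j& t_j+8w_j& t_j+8w_j+\ell_j
\end{array}
\]
The only exception is the seed, whose vertices $a$ and $c$ are not scheduled.

Level $j$ is \emph{coarse} if $k_j=T/q^5$. Levels that are not coarse use private timers. On a coarse
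level $T\le2Q^3w_j$, so basic timers are available. There we split each class into groups of size $B$
and at most one smaller group, and each group shares $\lceil D/w_j\rceil$ basic timers. This completes
the graph $G$.

\begin{lemma}[Degrees and shared ports]\label{lem:size}
The graph $G$ is bipartite, has no isolated vertices, and has maximum degree at most $2N$. If the core
has $n_0$ vertices, the shared timers have at most $2n_0/q^5+8Lq^{19}T$ ports in total.
\end{lemma}

\begin{proof}
Give height $0$ to $\sigma$, and heights $5j-4,\dots,5j$ to the vertices $a,b,c,d$ and the bundles of
level $j$. Core edges join consecutive heights, and all clients of a timer have the same height. So $G$
is bipartite. No vertex is isolated, by construction. A core vertex has degree at most $T+6Q^3D$, and a
timer vertex has degree at most $N+1+B$.

The timers of one group have at most $(2D/w_j)T=2q^{19}T=2B/q^5$ ports. There are at most $n_0/B+4L$
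groups.
\end{proof}

\subsection{Each Gate Computes Its Value}

\begin{definition}[Correct gate]
A gate $g$ on level $j<L$ is \emph{correct} if, at time $t_{j+1}$, the number of live vertices of $X_g$
is at least $k_j/2$ when $g$ has value $1$, and is zero when $g$ has value $0$.

A gate on level $L$ is \emph{correct} if all but at most $4000w_L$ of its units satisfy $ab,cd\in M$
when it has value $1$, and $bc\in M$ when it has value $0$.
\end{definition}

\begin{lemma}[Reliability of a gate]\label{lem:gate}
For every gate $g$ there is an event $\calE_g$ of probability at least $1-e^{-q/2}$ with the following
property. If $\calE_g$ holds and all inputs of $g$ are correct, then $g$ is correct.
\end{lemma}

\begin{proof}
Let $g$ be on level $j$, and write $k,w,\ell,t$ for $k_j,w_j,\ell_j,t_j$. Let $V_g$ consist of the
vertices of its units and bundle. Let $V_g^+$ consist of $V_g$ and its neighbours in the core. Then
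\[
|V_g^+|\le213k+42k+96qk\le100qk .
\]
We call rounds $t+1,\dots,t+8w$ the \emph{reading rounds}. Let $\calE_g$ be the intersection of the
following events and, for the seed, one more event specified in Case~3.
\begin{enumerate}
\item[(E1)] Every scheduled vertex of $V_g^+$ is punctual.
\item[(E2)] In the first $T$ rounds, at most $w$ edges $uv$ are matched such that $u\in V_g^+$ and $v$
has current degree at least $D$.
\item[(E3)] Every vertex of $V_g$ has exposure less than $q$ as long as it is live.
\item[(E4)] In the reading rounds, at most $16w+Q$ vertices of each input bundle are matched to core
vertices.
\item[(E5)] In the reading rounds, at most $2\mu+Q$ edges $ab$ of $g$ are matched. Here $\mu$ is the sum
of $p_s(ab)$ over the reading rounds $s$ and the edges $ab$ of $g$ present in $G_{s-1}$.
\end{enumerate}
Lemmas~\ref{lem:punctual} and~\ref{lem:exposure} apply to (E1) and (E3). The other events come from
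Lemma~\ref{lem:count}(a) with $\theta=1$. For (E2), inequality~\eqref{eq:load} bounds the sum of the
matching probabilities by $100qk/Q^4$, and $200qk/Q^4+Q\le w$. For (E4), each core neighbour of a bundle
is adjacent to the whole bundle, so~\eqref{eq:load} bounds the sum by $1$ per round. The total failure
probability is at most
\[
100qk\,e^{-Q/2}+213k\,e^{-q}+O(e^{-Q})\le e^{-q/2},
\]
because $k\le T\le2^{\sqrt q}$. Assume now that $\calE_g$ holds and that the inputs are correct.

Call an edge matched in the first $T$ rounds \emph{stray} if it meets $V_g$ and one of its endpoints is
a port or is held in that round. By (E1), such an endpoint has degree at least $D$, and the other
endpoint lies in $V_g^+$ if we choose the port whenever there is one. So by (E2) there are at most $w$
stray edges. A unit is \emph{clean} if it meets no stray edge. No edge joins two units, so all but at
most $w$ units are clean.

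A clean unit has \emph{type I} if $ab\in M_{t+8w}$, and \emph{type II} if $bc\in M_{t+8w}$. We first
count the units of each type.

\paragraph{Case 1: $g$ is not the seed and has value $1$.}
No vertex of an input bundle is live at time $t$. In a clean unit, $a$ is held through round $t$ and
$c$ is held through round $t+4w$. So up to time $t+4w$, the vertices $a$ and $b$ can be matched only to
each other. Suppose they are live at that time. In each of the preceding $w$ rounds, $a$ had degree $1$
and $b$ had degree at most $2$. The exposure of $a$ is then at least $w/2\ge q$, contrary to (E3). Thus
at least $48k-w$ units have type I.

\paragraph{Case 2: $g$ is not the seed and has value $0$.}
Some input bundle has at least $k_{j-1}/2\ge k/4$ live vertices at time $t$. By (E1), they are no longer
adjacent to live ports. By (E4), at least $k/5$ of them stay live throughout the reading rounds. In
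these rounds each live sensor has degree at least $k/5$. Hence $\mu\le8w\cdot48k\cdot5/k=1920w$ in
(E5), and at most $3841w$ edges $ab$ are matched in the reading rounds.

Consider a clean unit in which this does not happen. Since $a$ is held through round $t$ and $d$ is
held through round $t+8w$, the vertices $b$ and $c$ are not matched to any other vertex by time $t+8w$.
In the last $w$ reading rounds both have degree at most $2$. If they were live at time $t+8w$, the
exposure of $b$ would be at least $w/4\ge q$. Thus at least $48k-4000w$ units have type II.

\paragraph{Case 3: $g$ is the seed.}
Here $t=0$. For each unit and each $\lambda\in\{1,\dots,8w\}$, define an auxiliary run on the path
$\sigma\,a\,b\,c\,d$. It uses the actual orderings of $a,b,c$. The vertices $\sigma$ and $d$ never
propose, and $\sigma$ is deleted at time $\lambda$.

While $\sigma$ is present, each of $ab$ and $bc$ is matched with probability $1/4$ per round, until one
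of them is matched. Afterwards the probabilities are $1/2$ and $1/4$. So, up to an error of at most
$2^{-8w}$, the auxiliary run matches $ab$ by time $8w$ with probability
\[
\frac12\,(1-2^{-\lambda})+\frac23\,2^{-\lambda},
\]
and matches $bc$ by then with the complementary probability. The displayed quantity is $28/48$ for
$\lambda=1$, and at most $26/48$ for $\lambda\ge2$.

For fixed $\lambda$, the auxiliary runs of different units are independent. We include in $\calE_g$ the
event that, for every $\lambda$, the numbers of units with each of the two outcomes are within $k/10$ of
their means. By Hoeffding's inequality, it fails with probability at most $32w\,e^{-k/2400}\le e^{-Q}$.

Now let $\lambda$ be the round in which $\sigma$ is actually matched, or $8w$ if it is live at time
$8w$. In every clean unit whose sensor is not matched to $\sigma$, the vertices $a,b,c$ follow the
auxiliary run for this $\lambda$ up to time $8w$. This excludes at most $w+1$ units. So if $\xi=1$, at
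least $(28-\frac14)k$ units have type I. If $\xi=0$, at least $(22-\frac14)k$ units have type II.

\paragraph{Type I units also match $cd$.}
The bundle, if there is one, is held through round $t+8w+\ell$. Until then, the vertices $c$ and $d$ of
a type I unit can be matched only to each other. From time $t+11w$ on, while they are live, $c$ has
degree $1$ and $d$ has degree at most $21k+1$. Since $(\ell-3w)/(21k+1)\ge q$, event (E3) forces
$cd\in M_{t+8w+\ell}$. Together with Cases 1 and 2, this proves the lemma for $j=L$.

\paragraph{Conclusion for $j<L$.}
Suppose $g$ has value $1$. By Case 1 or Case 3, at least $(28-\frac14)k$ units match $cd$. So at most
$(20+\frac14)k$ vertices of $X_g$ are matched to vertices $d$. Every other edge at $X_g$ matched by time
$t_{j+1}$ is stray, because the sensors of the next level are held until then. Hence at least
$3k/4-w\ge k/2$ vertices of $X_g$ are live at time $t_{j+1}$.

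Suppose $g$ has value $0$. By Case 2 or Case 3, at least $(22-\frac14)k$ units have type II. In the
first $T$ rounds their vertices $d$ can be matched only to $X_g$, which has size $21k$. So at least
$k/2$ of them stay live. In each of the last $\ell-3w$ rounds up to time $t_{j+1}$, these vertices have
degree at most $21k$, and a live vertex $v\in X_g$ has degree at most $48k+96qk\le100qk$. In these
rounds
\[
h_s(v)\ge\frac{k/2}{100qk\cdot21k}=\frac1{4200qk}.
\]
Since $(\ell-3w)/(4200qk)\ge q$, event (E3) shows that no vertex of $X_g$ is live at time $t_{j+1}$.
\end{proof}

\subsection{Putting Everything Together: One Proposal Decides the Size}

Let $m$ be the number of units on level $L$. Let $Z$ consist of the core vertices outside level $L$,
all vertices of private timers, and all ports of shared timers.

\begin{proposition}[The last level determines the size]\label{prop:readout}
Suppose that $|Z|=o(m)$, that every gate has at most $T$ ancestors in the circuit, and that all gates on
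level $L$ have the same value $\chi$, which may depend on $\xi$. Then $2m\le\nu\le(2+o(1))m$, and with
high probability
\[
|M|=(1+\chi+o(1))\,m .
\]
\end{proposition}

\begin{proof}
Every edge of $G$ meets $Z$ or lies in a unit on level $L$. Hence $2m\le\nu\le2m+|Z|$, and at most $|Z|$
edges of $M$ lie outside these units.

By Lemma~\ref{lem:gate}, a gate is correct if $\calE_g$ holds for that gate and for all its ancestors.
This fails with probability at most $(T+1)e^{-q/2}=o(1)$. By Markov's inequality, with high probability
all but an $o(1)$ fraction of the gates on level $L$ are correct. In a correct gate on this level, all
but an $O(q^{-2})$ fraction of the units contain exactly $1+\chi$ edges of $M$.
\end{proof}

\begin{theorem}[One proposal decides the size]\label{thm:main}
For infinitely many $n$ there is a bipartite graph $G$ with $n$ vertices, none isolated, and maximum
degree $O(\log n\,(\log\log n)^{120})$, which has a vertex $\sigma$ with the following properties.
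\begin{enumerate}
\item[(a)] The vertex $\sigma$ is matched in round $1$ with probability exactly $1/2$.
\item[(b)] With high probability,
\[
|M|=\begin{cases}(1-o(1))\,\nu&\text{if $\sigma$ is matched in round $1$,}\\
(1/2+o(1))\,\nu&\text{otherwise.}\end{cases}
\]
\item[(c)] Let $a$ be the vertex to which $\sigma$ proposes in round $1$; it has degree two. With high
probability, changing the first proposal of $a$ and keeping all other random orderings changes $|M|$ by
$(1/2-o(1))\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T$ be a large power of two, and let $q$ be the least power of two with $q\ge\log^2T$. Give the
first $T/q^{24}$ levels the size $k_j=q^{20}$. Then double $k_j$ at each level until it reaches $T/q^5$.
Finally add $q$ or $q+1$ further levels of that size, so that $L$ is odd. We have
$3q^3\sum_jk_j=O(T/q)$, so~\eqref{eq:sizes} holds.

The circuit is a complete $q$-ary tree with $L$ levels. Its root is the seed, and every other gate has
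its parent as its only input. Each gate negates its parent, so all gates on level $L$ have value $\xi$.
Each gate has fewer than $T$ ancestors.

We check that $|Z|=o(m)$. Level $j$ has $q^{j-1}$ gates and $k_j\le k_L$. So there are $O(m/q)$ core
vertices outside level $L$. The last $q$ levels are coarse, so only $O(mq^{-q})$ core vertices have
private timers. These timers have at most
\[
mq^{-q}\,T^{O(\log T)}=o(m)
\]
vertices in total, because $q\log q/\log^2T\to\infty$. By Lemma~\ref{lem:size}, the shared timers have
$O(m/q^5)+T^{O(1)}$ ports. This is $o(m)$, since $m\ge q^q$. Proposition~\ref{prop:readout} now
gives~(b).

The number of vertices satisfies $\log n\ge L-1\ge T/q^{24}$. Hence $\log\log n\ge(1-o(1))\log T$, and
$q=O((\log\log n)^2)$. By Lemma~\ref{lem:size}, the maximum degree is at most
\[
2N=2q^{36}T\le2q^{60}\log n=O\bigl(\log n\,(\log\log n)^{120}\bigr).
\]

Every neighbour of $\sigma$ is a sensor of the seed and has degree two, which gives (a). Reversing
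$\omega_1(a)$, for the sensor $a$ chosen by $\sigma$, is a measure-preserving involution that replaces
$\xi$ by $1-\xi$. So with high probability (b) holds for both executions, which gives (c).
\end{proof}

\section{Hardness from Circuits}\label{sec:hard}

The timers of Proposition~\ref{prop:timer} are defined through expectations. For a reduction we need
explicit graphs, so we use only coarse levels and allow polynomially large degrees.

We reduce from the monotone circuit value problem. Its input is a topologically ordered list of gates,
each of which is a Boolean constant or the AND or OR of two earlier gates, and it asks for the value of
the last gate. Goldschlager~\cite{G} proved that it is $\mathsf P$-complete under logarithmic-space
reductions.

\begin{theorem}[Predicting the size is $\mathsf P$-hard]\label{thm:hard}
Fix $0<\epsilon<1/10$. The following promise problem is $\mathsf P$-hard under logarithmic-space
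reductions. Given a bipartite graph $G$ of unrestricted degree and an integer $m$ with
$2m\le\nu(G)\le(2+\epsilon)m$, distinguish between
\[
\Pr\bigl(|M|\ge(2-\epsilon)m\bigr)\ge1-\epsilon
\qquad\text{and}\qquad
\Pr\bigl(|M|\le(1+\epsilon)m\bigr)\ge1-\epsilon .
\]
\end{theorem}

\begin{proof}
First make the monotone circuit layered: layer $i$ computes gate $i$ and copies the values of all
earlier gates from layer $i-1$. Then replace each layer by two levels of NOR gates. A copy is a double
negation, an OR is a negated NOR, and an AND is the NOR of two negations. The constant $1$ is a gate
without inputs, and $0$ is its negation. Let $S$ be the number of gates in the resulting circuit.

Let $q$ be the least power of two that is at least $S$ and at least a sufficiently large constant
depending on $\epsilon$. Put $T=q^{30}$, so that~\eqref{eq:param} holds. Append to the output gate a
complete $q$-ary tree of negations with $26$ further levels. Every gate on the last level has the value
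of the original circuit. There is no seed.

Take $k_j=q^{25}$ on every level. All levels are then coarse, and~\eqref{eq:sizes} holds because
$L\le q+26$. We have $m=48q^{51}$. There are $O(q^{50})$ core vertices outside the last level. By
Lemma~\ref{lem:size}, there are $O(q^{50})$ shared ports. Hence $|Z|=O(m/q)$. Each gate has at most
$q+26$ ancestors. Proposition~\ref{prop:readout} gives the promised bounds on $\nu$. It also gives the
first alternative if the circuit has value $1$, and the second if it has value $0$.

The graph has $q^{O(1)}$ vertices. It consists of paths and complete bipartite graphs whose sizes are
explicit polynomials in $q$ and the level number, so it can be written down in logarithmic space.
\end{proof}

Suppose that a uniform randomized algorithm with polynomially many processors and polylogarithmic
running time could sample $M$ on every bipartite graph, up to total variation distance $1/3$. Comparing
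the size of a sample with $3m/2$ would solve the problem of Theorem~\ref{thm:hard} with bounded error.
No such algorithm exists unless $\mathsf P\subseteq\mathsf{BPNC}$, where $\mathsf{BPNC}$ is the
bounded-error version of $\mathsf{NC}$.

\appendix
\part*{Appendix}

\section{Concentration Inequalities}

\begin{fact}[Hoeffding's inequality]
If $S$ is a sum of $r$ independent random variables with values in $[0,1]$, then
$\Pr(|S-\E S|\ge u)\le2e^{-2u^2/r}$ for every $u>0$.
\end{fact}

\begin{fact}[Ville's inequality]\label{fact:ville}
If $(S_t)_{t\ge0}$ is a nonnegative supermartingale with $S_0=1$, then $\Pr(\sup_tS_t\ge u)\le1/u$ for
every $u>0$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
All expectations are conditional on $\calH_{s-1}$. Put $z=e^\theta-1\le\theta+\theta^2$. A set of edges
can be matched in the same round only if it is a matching, and then the events for its edges are
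independent. Hence
\[
\E\,e^{\theta Y_s}=\sum_{\substack{J\subseteq E_s\\ J\text{ a matching}}}z^{|J|}\prod_{e\in J}p_s(e)
\le e^{z\mu_s}\le e^{(\theta+\theta^2)\mu_s}.
\]
So $\exp(\theta Y(t)-(\theta+\theta^2)\mu(t))$ is a supermartingale, and Fact~\ref{fact:ville}
gives~(a).

If $\mu_s\le1$, the same observation gives $\E Y_s^2\le\mu_s+\mu_s^2\le2\mu_s$. Since
$e^{-y}\le1-y+y^2/2$ for $y\ge0$,
\[
\E\,e^{-\theta Y_s}\le1-\theta\mu_s+\theta^2\mu_s\le e^{-(\theta-\theta^2)\mu_s}.
\]
So $\exp(-\theta Y(t)+(\theta-\theta^2)\mu(t))$ is a supermartingale, and Fact~\ref{fact:ville}
gives~(b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exposure}]
Let $S_t=\exp(\sum_{s\le t}h_s(v))$ if $v$ is live at time $t$, and $S_t=0$ otherwise. Since
$(1-h)e^h\le1$, this is a supermartingale. Apply Fact~\ref{fact:ville} with $u=e^q$.
\end{proof}

\end{document}
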